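\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Leg}{\mathsf P}
\newcommand{\provedin}[1]{\par\noindent{\small Proved in Appendix~\ref{#1}.}\par\medskip}

\title{The Sine--Jacobi Drift Gain from One Trigonometric Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Pasechnyuk-Vilensky and Tak\'a\v{c}
that the sine--Jacobi method ends at the Chebyshev minimax residual and has
Hessian-drift gain
\[
A_N(J_N^{\sin})
=\frac{2\epsilon_N^\star}{L-\mu}\Bigl(\sum_{s=0}^{N-1}d_s^2\Bigr)^{1/2}
=2\sqrt{c_{\sin}}\,\frac{N^{3/2}}{L-\mu}\,\epsilon_N^\star(1+o(1)),
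\]
where \((d_s)\) is the diagonal of \((I-J_N^{\sin})^{-1}\).  Viewed as an
operator on polynomials, \(J_N^{\sin}\) is triangular in the Chebyshev basis,
with decreasing diagonal and nonpositive off-diagonal entries.  Back
substitution gives its spectrum, its eigenvectors and the maximum principle
behind the first equality.  The second equality then follows by dominated
convergence.  The proof needs no \(q\)-series, elliptic integrals or
large-degree polynomial asymptotics.  We also verify
\(2\sqrt{c_{\sin}}<4/\sqrt3\) by hand.
\end{abstract}

\section*{Introduction}

Among residual polynomials of degree \(N\), a rescaled Chebyshev polynomial has
the smallest maximum modulus \(\epsilon_N^\star\) on \([\mu,L]\).  Many
momentum recurrences end at this polynomial.  They return the same point on a
fixed quadratic, but separate once the Hessian changes between steps.  The gain
\(A_N\) measures the first-order effect of such changes.

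The classical Chebyshev recurrence has
\(A_N\sim(4/\sqrt3)N^{3/2}\epsilon_N^\star/(L-\mu)\).  The main theorem of
Pasechnyuk-Vilensky and Tak\'a\v{c} \cite[Theorem~5.2]{PT1} expresses the gain
of their sine--Jacobi method, at every horizon, through the diagonal of a
resolvent.  Together with the limit of that diagonal \cite[Theorem~5.1]{PT1},
it replaces \(4/\sqrt3\) by the smaller constant \(2\sqrt{c_{\sin}}\).

We reprove both theorems in full.  The starting point is that the sine--Jacobi
matrix is conjugate to a difference operator \(M\) satisfying
\[
MT_n=\zeta_nT_n-\tfrac12(\zeta_{n-1}-\zeta_n)U_{n-2},
\]
where \(\zeta_0>\dots>\zeta_{N-1}\) are the zeros of \(T_N\).  The signs in
this identity force the eigenpolynomials of \(M\) to have nonnegative
Chebyshev coefficients, which locates the supremum in \(A_N\).  Its triangular
shape makes the \(n\)th eigenvector a sampled polynomial of degree \(n\),
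whatever the value of \(N\).  The limit \(N\to\infty\) can therefore be taken
one fixed degree at a time.

The argument has three parts: (1) a reduction of the gain to the resolvent
diagonal; (2) the diagonalization of the sine--Jacobi matrix; and (3) the limit
of the diagonal, with the bound \(c_{\sin}<4/3\).  All proofs are in the
appendices.  They assume no result of \cite{PT1,PT2,PT3}, and the textbook facts
they use are stated where needed.

\paragraph{Related work.}
The original proof \cite[Appendix~E]{PT1} imports the orthogonality of the
Rogers polynomials at a root of unity and their explicit Fourier expansion.  It
then evaluates polynomials of degree proportional to \(N\).  This requires
uniform asymptotics of sine products, a singular Riemann sum with tail
estimates, an elliptic integral with its differential equation, and a separate
bound along the whole chain.  None of these steps occurs below.  We keep two
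short pieces of linear algebra from that paper: the kernel factorization
\cite[Theorem~4.2]{PT1}, and the classical residue computation of persymmetric
weights (see also \cite{GTVZ}).

The theorem reappears in \cite[Theorem~2.5]{PT2}.  Section~2.3 there describes
the limit as the Green diagonal of an operator with Legendre eigenfunctions.
The series \eqref{eq:series} below is thus known; it is also a case of
Dougall's bilinear expansion \cite[Sec.~3.10]{HTF}.  In
\cite[Theorem~2.1 and Sec.~2.3]{PT3} the limit is extended to the zeros of all
Jacobi polynomials by summing over eigenvectors, as we do.  In that generality
the eigenvectors are controlled through a \(q\)-Racah comparison chain and
Gel'fand--Levitan reconstruction, with bounds uniform in the mode.  Here the
identity above supplies the eigenvectors, and a crude bound from counting
frequencies suffices.  Our comparison with \cite{PT2,PT3} is based on their
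main texts, not their appendices.  Fixed-mode limits for a related chain appear
in \cite[Proposition~1]{Beaulac}.

Spiridonov and Zhedanov obtained the recurrence, weights and self-duality of
these polynomials from representations of \(so_q(3)\)
\cite[Secs.~3--4]{SZ}.  The operator \(M\) is a rank-one Macdonald operator,
and deducing orthogonality from triangularity and symmetry is Macdonald's
argument \cite{Macdonald}.  Reading positivity from a triangular recursion is
familiar for Jack and Heckman--Opdam polynomials.  The frequency count is the
usual step in the uncertainty principle on a finite group.  Our contribution is
to combine these devices into an elementary proof of the gain theorem.

\section{Jacobi realizations and reduction to the endpoint}
\label{sec:setting}

Let \(T_n\) and \(U_n\) be the Chebyshev polynomials, so that
\(T_n(\cos\theta)=\cos n\theta\) and
\(U_n(\cos\theta)=\sin((n+1)\theta)/\sin\theta\).  For \(0<\mu<L\) and
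\(N\ge1\), put
\[
\Delta=L-\mu,\qquad
\eta=\frac{L+\mu}{\Delta},\qquad
z(\lambda)=\eta-\frac{2\lambda}{\Delta},\qquad
\epsilon_N^\star=\frac1{T_N(\eta)}.
\]
The map \(z\) takes \([\mu,L]\) onto \([-1,1]\), with \(z(\mu)=1\).

A Jacobi matrix \(J\) is a real symmetric tridiagonal matrix on the sites
\(0,\dots,N-1\), with entries \(J_{ss}=b_s\) and \(J_{s-1,s}=a_s>0\).  Assume
that its spectrum lies in \((-1,1)\).  Let \(P_s\) and \(Q_s\) be the monic
characteristic polynomials of its blocks on the sites \(0,\dots,s-1\) and
\(s+1,\dots,N-1\), respectively; an empty block gives \(1\).  Then
\(P_{s+1}=(x-b_s)P_s-a_s^2P_{s-1}\), and \(P_s(\eta)>0\) because \(\eta I-J\)
is positive definite.  Terms containing \(a_0\) are always omitted.  The method
attached to \(J\) is
\begin{equation}\label{eq:method}
P_{s+1}(\eta)\,x_{s+1}
=P_s(\eta)\Bigl[(\eta-b_s)x_s-\frac2\Delta g_s\Bigr]
-a_s^2P_{s-1}(\eta)\,x_{s-1},
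\qquad 0\le s<N,
\end{equation}
where \(g_s\) is the gradient returned at \(x_s\).

Take \(g_s=(H+\delta B_s)(x_s-x^\star)\), where \(H\) is symmetric with
spectrum in \([\mu,L]\) and spectral projectors \(\Pi_\lambda\).  The method is
\emph{final-Chebyshev exact} if, at \(\delta=0\), the map
\(x_0-x^\star\mapsto x_N-x^\star\) is always \(\epsilon_N^\star T_N(z(H))\).
The derivative of this map at \(\delta=0\) has the form
\(\sum_{s,\lambda,\nu}K_s(\lambda,\nu)\Pi_\lambda B_s\Pi_\nu\).  The gain and
the endpoint profile are
\[
A_N(J)=\sup_{\lambda,\nu\in[\mu,L]}
\Bigl(\sum_{s=0}^{N-1}K_s(\lambda,\nu)^2\Bigr)^{1/2},
\qquad
d_s=\bigl[(I-J)^{-1}\bigr]_{ss}.
\]

\begin{lemma}[Endpoint reduction]\label{lem:endpoint}
Suppose that \(P_N=2^{1-N}T_N\), and that \(|P_s|\le P_s(1)\) and
\(|Q_s|\le Q_s(1)\) on \([-1,1]\) for all \(s<N\).  Then \eqref{eq:method} is
final-Chebyshev exact, and
\[
A_N(J)=\frac{2\epsilon_N^\star}{\Delta}
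\Bigl(\sum_{s=0}^{N-1}d_s^2\Bigr)^{1/2}.
\]
\end{lemma}
\provedin{app:setting}

For example, the classical recurrence has \(P_s=2^{1-s}T_s\) for \(s\ge1\) and
\(Q_s=2^{s+1-N}U_{N-1-s}\).  The lemma applies with \(d_0=N\) and
\(d_s=2(N-s)\) for \(s\ge1\).  Hence \(N^{-3}\sum_sd_s^2\to4/3\), which
accounts for the constant \(4/\sqrt3\).

\section{The sine--Jacobi chain in triangular form}
\label{sec:chain}

We number the Chebyshev nodes from zero:
\[
h=\frac\pi N,\qquad
\theta_j=\bigl(j+\tfrac12\bigr)h,\qquad
\zeta_j=\cos\theta_j,\qquad
w_j=\frac{\sin\theta_j}{\sum_{k=0}^{N-1}\sin\theta_k}.
\]
By definition, \(J_N^{\sin}\) is the Jacobi matrix whose spectral measure at
site \(0\) is \(\rho=\sum_{j=0}^{N-1}w_j\delta_{\zeta_j}\).  The sine--Jacobi
method is \eqref{eq:method} for this matrix.

For a polynomial \(u\), define
\begin{equation}\label{eq:M}
(Mu)(\cos\theta)
=\frac{\sin(\theta+\frac h2)\,u(\cos(\theta+h))
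      +\sin(\theta-\frac h2)\,u(\cos(\theta-h))}{2\sin\theta}.
\end{equation}

\begin{lemma}[Triangular identity]\label{lem:triangular}
For \(n\ge0\),
\[
MT_n=\zeta_nT_n-\tfrac12(\zeta_{n-1}-\zeta_n)U_{n-2},
\]
and the last term vanishes for \(n=0,1\).
\end{lemma}
\provedin{app:chain}

\begin{proposition}[Eigenvectors and positivity]\label{prop:chain}
Let \(q_0,\dots,q_{N-1}\) be the orthonormal polynomials of \(\rho\), with
positive leading coefficients.
\begin{enumerate}[label=(\roman*)]
\item Each \(q_n\) is a nonnegative combination of \(T_0,\dots,T_n\).
\item The vector \(v_n(s)=\sqrt{w_s}\,q_n(\zeta_s)\), \(0\le s<N\), is a unit
eigenvector of \(J_N^{\sin}\) with eigenvalue \(\zeta_n\).
\item The entries of \(J_N^{\sin}\) are
\begin{equation}\label{eq:entries}
b_s=0,\qquad
a_s=\frac{\sin(sh)}{2\sqrt{\sin\theta_{s-1}\sin\theta_s}}=a_{N-s}.
\end{equation}
\end{enumerate}
\end{proposition}
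\provedin{app:chain}

The general eigenvector formula for a Jacobi matrix is
\(\sqrt{w_n}\,q_s(\zeta_n)\), in which the degree grows along the chain.
Part~(ii) exchanges \(n\) and \(s\).  This is why no large-degree asymptotics
are needed.

\section{The endpoint profile and the gain}
\label{sec:profile}

The constant is defined as in \cite[Sec.~5]{PT1}.  Let \(f\) solve
\begin{equation}\label{eq:ode}
f''+\frac{\pi^2}{4\sin^2\pi t}\,f=0\quad\text{on }(0,1),
\qquad f(t)\sim\sqrt t\quad(t\downarrow0),
\end{equation}
and set
\[
\varphi_{\sin}(t)=\frac{f(t)f(1-t)}{\int_0^1f(r)f(1-r)\,dr},
\qquad
c_{\sin}=\int_0^1\varphi_{\sin}(t)^2\,dt.
\]
Write \(\Leg_n\) for the Legendre polynomial with \(\Leg_n(1)=1\).

\begin{lemma}[Legendre series of the profile]\label{lem:series}
The function \(f\) is positive and concave on \((0,1)\), and
\begin{equation}\label{eq:series}
\varphi_{\sin}(t)
=\frac4\pi\sum_{n=0}^\infty\frac{\sin(\pi t)\,\Leg_n(\cos\pi t)^2}{2n+1}
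\end{equation}
uniformly in \(t\).  Moreover, \(c_{\sin}<4/3\).
\end{lemma}
\provedin{app:profile}

Each term of \eqref{eq:series} is the limiting contribution of one eigenvector
from Proposition~\ref{prop:chain}.

\begin{theorem}[Limit of the endpoint profile]\label{thm:profile}
For \(J_N^{\sin}\), the step functions \(D_N(t)=d_{\lfloor Nt\rfloor}/N\)
converge to \(\varphi_{\sin}\) in \(L^2(0,1)\).  In particular,
\(N^{-3}\sum_sd_s^2\to c_{\sin}\).
\end{theorem}
\provedin{app:profile}

\begin{theorem}[Gain of the sine--Jacobi method]\label{thm:main}
For all \(N\ge1\) and \(0<\mu<L\), the sine--Jacobi method is final-Chebyshev
exact, and
\[
A_N(J_N^{\sin})=\frac{2\epsilon_N^\star}{\Delta}
\Bigl(\sum_{s=0}^{N-1}d_s^2\Bigr)^{1/2}.
\]
As \(N\to\infty\), uniformly in \(\mu\) and \(L\),
\[
A_N(J_N^{\sin})
=2\sqrt{c_{\sin}}\,\frac{N^{3/2}}{\Delta}\,\epsilon_N^\star(1+o(1)),
\qquad
2\sqrt{c_{\sin}}<\frac4{\sqrt3}.
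\]
\end{theorem}
\provedin{app:profile}

Numerical evaluation of the same constant gives
\(2\sqrt{c_{\sin}}\approx2.137936\) \cite[Sec.~5]{PT1}.  We do not use or
recompute these digits.

\section*{Conclusion}

The finite and asymptotic parts of the sine--Jacobi theorem both come from the
triangular form of \(M\).  Its diagonal gives Chebyshev exactness, and its
signs place the worst spectral pair at \((\mu,\mu)\).  Its eigenpolynomials
tend to the Legendre polynomials, whose weighted squares add up to the limiting
profile.

\appendix

\section{Proofs for Section~\ref{sec:setting}}
\label{app:setting}

\begin{proof}[Proof of Lemma~\ref{lem:endpoint}]
Put \(Z=z(H)\) and \(y_s=P_s(\eta)(x_s-x^\star)\).  Then \eqref{eq:method}
becomes
\[
y_{s+1}=(Z-b_s)y_s-a_s^2y_{s-1}-\frac{2\delta}{\Delta}B_sy_s.
\]
At \(\delta=0\) this gives \(y_s=P_s(Z)y_0\), and the case \(s=N\) is
exactness.  To first order in \(\delta\), step \(s\) adds
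\(-\frac{2\delta}{\Delta}B_sP_s(Z)y_0\) to \(y_{s+1}\).  The later steps run
the determinant recurrence of the block on \(s+1,\dots,N-1\), so they multiply
this vector by \(Q_s(Z)\).  Therefore
\[
K_s(\lambda,\nu)=-\frac{2\,Q_s(z(\lambda))\,P_s(z(\nu))}{\Delta P_N(\eta)}.
\]
By hypothesis, every \(|K_s|\) is largest at \((\mu,\mu)\).  Cramer's rule
gives \(d_s=P_s(1)Q_s(1)/P_N(1)\), and \(P_N(1)/P_N(\eta)=\epsilon_N^\star\).
Hence \(|K_s(\mu,\mu)|=2\epsilon_N^\star d_s/\Delta\).
\end{proof}

\section{Proofs for Section~\ref{sec:chain}}
\label{app:chain}

We use the correspondence that underlies the definition of \(J_N^{\sin}\)
\cite[Sec.~2.5]{Teschl}.  A probability measure on \(N\) real points is the
spectral measure at site \(0\) of exactly one \(N\times N\) Jacobi matrix.  Its
orthonormal polynomials \(q_n\) are positive multiples of the \(P_n\), and
\begin{equation}\label{eq:recurrence}
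q_0=1,\qquad xq_n=a_{n+1}q_{n+1}+b_nq_n+a_nq_{n-1}\qquad(0\le n\le N-2).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:triangular}]
Add the two identities
\[
2\sin(\theta\pm\tfrac h2)\cos(n\theta\pm nh)
=\sin\bigl((n+1)\theta\pm\theta_n\bigr)
-\sin\bigl((n-1)\theta\pm\theta_{n-1}\bigr)
\]
and divide by \(4\sin\theta\).  The result is
\(MT_n=\frac12(\zeta_nU_n-\zeta_{n-1}U_{n-2})\).  Now substitute
\(U_n=2T_n+U_{n-2}\).  For \(n=0,1\), note that \(\zeta_{-1}=\zeta_0\) and
\(U_{-1}=0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
Let \(J\) be the matrix with entries \eqref{eq:entries}.  We construct
eigenpolynomials of \(M\), show that they are the orthonormal polynomials of
\(\rho\), and then show that \(J=J_N^{\sin}\).

\emph{Back substitution.}
We have \(\zeta_0>\dots>\zeta_{N-1}\) and \(U_m=\sum_{k=0}^mT_{|m-2k|}\).  For
\(m<N\), Lemma~\ref{lem:triangular} therefore reads
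\(MT_m=\zeta_mT_m-\sum_{k<m}\gamma_{km}T_k\) with all \(\gamma_{km}\ge0\).
Fix \(n<N\).  A polynomial \(q_n=\sum_{k\le n}c_kT_k\) satisfies
\(Mq_n=\zeta_nq_n\) exactly when
\[
(\zeta_k-\zeta_n)\,c_k=\sum_{k<m\le n}\gamma_{km}c_m
\qquad(0\le k<n).
\]
Any \(c_n>0\) thus determines \(c_{n-1},\dots,c_0\ge0\) in turn.  Choose
\(c_n\) so that \(\int q_n^2\,d\rho=1\).

\emph{Sampling.}
Let \((Vu)_s=\sqrt{w_s}\,u(\zeta_s)\).  Evaluating \eqref{eq:M} at
\(\theta=\theta_s\) gives
\[
(VMu)_s
=\sqrt{w_s}\,
\frac{\sin((s+1)h)\,u(\zeta_{s+1})+\sin(sh)\,u(\zeta_{s-1})}{2\sin\theta_s}
=(JVu)_s.
\]
This includes the first and last rows, since \(\sin0=\sin Nh=0\).  So
\(v_n=Vq_n\) is a unit eigenvector of \(J\) with eigenvalue \(\zeta_n\), and
\(\det(xI-J)=2^{1-N}T_N(x)\).  As \(J\) is symmetric and the eigenvalues are
distinct, the \(v_n\) are orthogonal.  Equivalently, the \(q_n\) are the
orthonormal polynomials of \(\rho\).

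\emph{Weights.}
The spectral theorem and Cramer's rule give two expressions for the corner
entry of \((xI-J)^{-1}\):
\[
\sum_{n=0}^{N-1}\frac{v_n(0)\,v_n(N-1)}{x-\zeta_n}
=\frac{a_1\cdots a_{N-1}}{2^{1-N}T_N(x)}.
\]
The matrix \(J\) commutes with reversal of the sites and has simple spectrum,
so \(v_n(N-1)=\pm v_n(0)\).  Taking residues shows that \(v_n(0)^2\) is
proportional to \(1/|T_N'(\zeta_n)|=(\sin\theta_n)/N\).  These squares sum to
\(1\), so \(v_n(0)^2=w_n\).  Thus \(J\) has spectral measure \(\rho\), and
\(J=J_N^{\sin}\).
\end{proof}

\section{Proofs for Section~\ref{sec:profile}}
\label{app:profile}

Put
\[
e_n(t)=\sqrt{\pi(n+\tfrac12)\sin\pi t}\;\Leg_n(\cos\pi t),
\qquad
\kappa_n=\pi^2(n+\tfrac12)^2.
\]
Then \(\sum_n2/\kappa_n=1\), and the right side of \eqref{eq:series} is
\(\sum_n(2/\kappa_n)e_n^2\).  We use the following standard facts on Legendre
polynomials \cite[Chaps.~III--IV]{Szego}.  The polynomials
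\(\sqrt{2n+1}\,\Leg_n\) satisfy \eqref{eq:recurrence} with \(b_n=0\) and
\(a_n=n/\sqrt{4n^2-1}\).  At the origin, \(\Leg_{2k+1}(0)=0\) and
\(|\Leg_{2k}(0)|=4^{-k}\binom{2k}{k}\).  The \(e_n\) form an orthonormal basis
of \(L^2(0,1)\), and Legendre's equation takes the form
\begin{equation}\label{eq:legendre}
e_n''+\frac{\pi^2}{4\sin^2\pi t}\,e_n=-\kappa_ne_n.
\end{equation}
We also use Mercer's theorem \cite[Sec.~98]{RSN}: the eigenfunction expansion
of a continuous, symmetric, positive semidefinite kernel on \([0,1]^2\)
converges uniformly to that kernel.

\begin{proof}[Proof of Lemma~\ref{lem:series}]
\emph{The series.}
Equation \eqref{eq:ode} has a regular singular point at \(0\) with double
exponent \(\frac12\), and \(f\) is its solution without a logarithm.  Near
\(0\), both \(f\) and \(e_n\) are thus \(\sqrt t\) times an analytic function,
so their Wronskian tends to \(0\).  The same holds at \(1\) for
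\(\tilde f(t)=f(1-t)\) and \(e_n\).  By \eqref{eq:ode} and
\eqref{eq:legendre},
\begin{equation}\label{eq:wronskian}
\kappa_n\int_0^tfe_n=f'e_n-fe_n',
\qquad
\kappa_n\int_t^1\tilde fe_n=\tilde fe_n'-\tilde f'e_n.
\end{equation}
For \(n=0\), the first identity shows that \(f/e_0\) increases as long as
\(f\) stays positive.  Hence \(f>0\) on \((0,1)\).  By \eqref{eq:ode}, \(f\)
is then concave, and so it extends continuously to \([0,1]\).

Let \(G(t,r)=f(\min(t,r))\,\tilde f(\max(t,r))\), and let
\(W=f'\tilde f-f\tilde f'\).  This Wronskian is constant, since \(f\) and
\(\tilde f\) solve the same equation.  Multiply the identities
\eqref{eq:wronskian} by \(\tilde f(t)\) and \(f(t)\), respectively, and add:
\[
\int_0^1G(t,r)\,e_n(r)\,dr=\frac W{\kappa_n}\,e_n(t).
\]
The case \(n=0\) shows that \(W>0\).  Mercer's theorem now gives
\(f\tilde f=W\sum_ne_n^2/\kappa_n\) uniformly.  The integral of this function
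is \(W/2\), and dividing by it proves \eqref{eq:series}.

\emph{The constant.}
By concavity,
\(f(t)f(1-t)\le\frac14(f(t)+f(1-t))^2\le f(\frac12)^2\).  Wallis's inequality
gives \(\Leg_{2k}(0)^2\le1/(\pi k)\) for \(k\ge1\), so \eqref{eq:series} yields
\[
\varphi_{\sin}\le\varphi_{\sin}(\tfrac12)
\le\frac4\pi\Bigl(1+\sum_{k\ge1}\frac1{4\pi k^2}\Bigr)=\frac4\pi+\frac16.
\]
The first term \(\varphi_0=\frac4\pi\sin\pi t\) of \eqref{eq:series} satisfies
\(\varphi_0\le\varphi_{\sin}\) and \(\int\varphi_0=\int\varphi_0^2=8/\pi^2\).
Since \(\int\varphi_{\sin}=1\),
\[
c_{\sin}
=\int\varphi_0^2+\int(\varphi_{\sin}-\varphi_0)(\varphi_{\sin}+\varphi_0)
\le\frac8{\pi^2}+\Bigl(1-\frac8{\pi^2}\Bigr)\Bigl(\frac8\pi+\frac16\Bigr).
\]
The right side is less than \(0.811+0.19\cdot2.72<4/3\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Expanding \((I-J_N^{\sin})^{-1}\) in the eigenvectors of
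Proposition~\ref{prop:chain}(ii) gives
\begin{equation}\label{eq:modes}
D_N=\sum_{n=0}^{N-1}\frac{\psi_{n,N}}{N^2(1-\zeta_n)},
\qquad
\psi_{n,N}(t)=Nw_s\,q_n(\zeta_s)^2,\quad s=\lfloor Nt\rfloor.
\end{equation}
Each \(\psi_{n,N}\) is nonnegative and has integral \(1\).

\emph{Termwise limit.}
For fixed \(k\), \eqref{eq:entries} gives \(a_k\to k/\sqrt{4k^2-1}\) as
\(N\to\infty\).  By \eqref{eq:recurrence}, \(q_n\to\sqrt{2n+1}\,\Leg_n\)
coefficientwise for fixed \(n\).  Also
\(\theta_{\lfloor Nt\rfloor}\to\pi t\) uniformly,
\(N^{-1}\sum_k\sin\theta_k\to2/\pi\), and \(N^2(1-\zeta_n)\to\kappa_n/2\).  So
the \(n\)th term of \eqref{eq:modes} tends uniformly to \((2/\kappa_n)e_n^2\).

\emph{Domination.}
The values of \(\psi_{n,N}\) are \(g(\theta_0),\dots,g(\theta_{N-1})\), where
\(g(\theta)\) is a constant multiple of \(\sin\theta\,q_n(\cos\theta)^2\).
This is a trigonometric polynomial of degree \(2n+1\).  Hence the function
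\(s\mapsto g(\theta_s)\) on \(\mathbb Z/2N\mathbb Z\) has at most \(4n+3\)
nonzero Fourier coefficients.  Each is bounded in modulus by the mean of
\(|g(\theta_s)|\) over the group.  That mean is \(\int\psi_{n,N}=1\), because
\(g(\theta_{2N-1-s})=-g(\theta_s)\).  Fourier inversion gives
\(\psi_{n,N}\le4n+3\), and so \(\int\psi_{n,N}^2\le4n+3\).  Using
\(1-\cos\theta\ge2\theta^2/\pi^2\) on \([0,\pi]\), we obtain
\[
\Bigl\|\frac{\psi_{n,N}}{N^2(1-\zeta_n)}\Bigr\|_{L^2}
\le\frac{2\sqrt{4n+3}}{(2n+1)^2}
\qquad(0\le n<N).
\]
The bound is summable in \(n\) and independent of \(N\).  Dominated convergence
for series and Lemma~\ref{lem:series} give
\(D_N\to\sum_n(2/\kappa_n)e_n^2=\varphi_{\sin}\) in \(L^2\).  Finally,
\(\|D_N\|_{L^2}^2=N^{-3}\sum_sd_s^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The eigenvalues of \(J_N^{\sin}\) are the zeros of \(T_N\), so
\(P_N=2^{1-N}T_N\).  For \(s<N\), Proposition~\ref{prop:chain}(i) and
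\(|T_k|\le T_k(1)\) give \(|P_s|\le P_s(1)\) on \([-1,1]\).  The reversal
symmetry in \eqref{eq:entries} gives \(Q_s=P_{N-1-s}\), so \(Q_s\) obeys the
same bound.  Lemma~\ref{lem:endpoint} now yields exactness and the finite
identity.  The \(d_s\) do not depend on \(\mu\) or \(L\), so
Theorem~\ref{thm:profile} yields the uniform asymptotic formula.  The strict
inequality is the last assertion of Lemma~\ref{lem:series}.
\end{proof}

\end{document}
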